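# A short proof of the asymptotic unbiasedness of the filtered data estimator under colored noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pavliotis, Reich and Zanoni showed that the drift of a diffusion can be recovered from observations driven by colored noise if filtered data are inserted in the maximum likelihood estimator. We give a short proof of this result which uses neither hypoellipticity nor Fokker–Planck equations. The noise forgets its past in a time of order $\varepsilon^2$, during which the filtered data move by $O(\varepsilon^2)$, and this alone makes the bias $O(\varepsilon)$. The proof works for every filtering width. We state explicitly the rank and integrability conditions on which the original argument tacitly relies, and show that the result is false without an integrability condition.

## 1 Introduction

A model driven by white noise is often fitted to data whose noise has a small but positive correlation time. Data and model then disagree at short time scales, and the maximum likelihood estimator (MLE) of the drift can remain biased however small the correlation time is. The same phenomenon occurs for multiscale diffusions, where it can be corrected by subsampling [9] or by replacing one occurrence of the data in the estimator with an exponentially filtered version [1]. Filtered data have also been used with the ensemble Kalman filter [10] and, in [5], with the stochastic gradient descent in continuous time (SGDCT) of [11].

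For additive colored noise, the asymptotic unbiasedness of the MLE with filtered data is Theorem 3.12 of Pavliotis, Reich and Zanoni [8]. Their proof follows the strategy of [1] and is the only one we know. It obtains smooth densities from Hörmander's theorem, and ergodicity from a Lyapunov function, an irreducibility argument and the results of [7]. The convergence of the invariant measures is quoted from [2]. Two stationary Fokker–Planck equations are then integrated by parts, and the bias disappears when the two resulting identities are compared in the limit.

The purpose of this article is to show that the bias can be estimated directly. It is proportional to the correlation between the noise and the filtered data, which we bound by comparing the stationary process at two instants one correlation time apart (Lemma 4.3). No density or Fokker–Planck equation is involved, and we obtain a rate. We also prove the ergodic properties that we need, using only textbook tools: Grönwall's inequality, the continuous mapping theorem, and the theorems of Girsanov, Birkhoff and Krylov–Bogoliubov. No result of [8] is used.

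Several ingredients have antecedents. Our ergodicity argument is Doob's (see [3, Chapter 4]), combined with a removal of the drift which is familiar for Langevin dynamics [13]. Identity (4.2) is the usual first-order corrector, and appears for linear drifts in [10]. Lemma 4.3 treats the filtered data as an approximate instrumental variable, and rests on the autoregressive form of the Ornstein–Uhlenbeck process. This form is used in [4], together with lagged instruments, to construct a different estimator.

**Outline.** Section 2 describes the model, Section 3 states the theorem, and Section 4 contains its entire proof. The next two sections are complements. Section 5 verifies the integrability condition for the usual drifts and shows that it cannot be omitted, and Section 6 transfers the result to the SGDCT estimator. Section 7 concludes.

## 2 Problem setting

Let $f\colon\mathbb R^d\to\mathbb R^\ell$ be known, let $\theta\in\mathbb R^{d\times\ell}$ be unknown, and write $h=\theta f$. For $\varepsilon,\delta>0$, the observations $X^\varepsilon_t\in\mathbb R^d$, the noise $Y_t^\varepsilon\in\mathbb R^n$ and the filtered data $Z_t^\varepsilon\in\mathbb R^d$ solve

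$$
\begin{aligned}
dX^\varepsilon_t&=h(X_t^\varepsilon)\,dt+\varepsilon^{-1}GY_t^\varepsilon\,dt,\\
dY_t^\varepsilon&=-\varepsilon^{-2}AY_t^\varepsilon\,dt+\varepsilon^{-1}\sigma\,dW_t,\\
dZ_t^\varepsilon&=\delta^{-1}(X_t^\varepsilon-Z_t^\varepsilon)\,dt.
\end{aligned}\tag{2.1}
$$

Here $W$ is an $m$-dimensional Brownian motion, $G\in\mathbb R^{d\times n}$, the matrix $\sigma\sigma^\top$ is positive definite, and the spectrum of $A$ lies in the open right half-plane. The initial condition is arbitrary and independent of $W$. The choice $Z_0^\varepsilon=0$ gives the exponential filter $Z_t^\varepsilon=\delta^{-1}\int_0^te^{-(t-s)/\delta}X_s^\varepsilon\,ds$. The invariant law of $Y^\varepsilon$ is $\mathcal N(0,\Sigma_\infty)$, where $A\Sigma_\infty+\Sigma_\infty A^\top=\sigma\sigma^\top$.

Set $B=GA^{-1}$ and $S=B\sigma$. The white noise system is

$$
dX_t=h(X_t)\,dt+S\,dW_t,\qquad dZ_t=\delta^{-1}(X_t-Z_t)\,dt.\tag{2.2}
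$$

Since $SS^\top=D+D^\top$ with $D=G\Sigma_\infty A^{-\top}G^\top$, it has the same law as the limit system in [8].

We denote by $\mu^\varepsilon$ and $\mu$ the invariant measures of (2.1) and (2.2), which are constructed in Lemma 4.1. We write $u\otimes v=uv^\top$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The width $\delta$ is fixed, and constants $C$ may change from line to line.

## 3 Parameter estimation with filtered data

The estimator of [8] is

$$
\widehat\theta^\delta_{\exp}(X^\varepsilon,T)=\left(\int_0^TdX_t^\varepsilon\otimes f(Z_t^\varepsilon)\right)\left(\int_0^Tf(X_t^\varepsilon)\otimes f(Z_t^\varepsilon)\,dt\right)^{-1}.\tag{3.1}
$$

Our first assumption is implied by the hypotheses of [8, Theorem 3.12].

**Assumption 3.1.**

(i) $f\in\mathcal C^2$, and there are $\mathfrak a,\mathfrak b>0$ such that $h(x)\cdot x\le\mathfrak a-\mathfrak b\|x\|^2$ for all $x$.

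(ii) The matrix $M=\mathbb E^\mu[f(X)\otimes f(Z)]$ is invertible.

The second is not printed in that theorem, but its proof needs conditions of both kinds, as we explain in Remark 3.4.

**Assumption 3.2.**

(i) $G$ has rank $d$.

(ii) For some $\varepsilon_0>0$, the function

$$
\Phi(x,y,z)=\|x\|+\|z\|+\|f(x)\|\|f(z)\|+(1+\|y\|)\big(\|f(z)\|+\|\nabla f(z)(x-z)\|\big)
$$

is uniformly integrable with respect to the measures $\mu^\varepsilon$, $0<\varepsilon\le\varepsilon_0$.

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold. There is a constant $C$ such that, for every sufficiently small $\varepsilon$, the estimator (3.1) converges almost surely as $T\to\infty$ to a deterministic matrix $\theta^\varepsilon$ with $\|\theta^\varepsilon-\theta\|\le C\varepsilon$. In particular,*

$$
\lim_{\varepsilon\to0}\lim_{T\to\infty}\widehat\theta^\delta_{\exp}(X^\varepsilon,T)=\theta,\qquad a.s.
$$

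**Remark 3.4.** The vector fields used in [8, Lemma 4.1] have their $z$-components in the range of $G$, so they span the tangent space only under Assumption 3.2(i). Some nondegeneracy is needed even to define $\mu$, as the example of a double well with $G=0$ shows.

The proof in [8] also integrates $y\otimes f(z)$, and passes to the limit by weak convergence in the expectations of the unbounded functions $f(x)\otimes f(z)$ and $x\otimes\nabla f(z)(x-z)$. This step calls for uniform integrability. Assumption 3.2(ii) is the form that this requirement takes in our proof, where the last factor $x$ is replaced by $1+\|y\|$ and $y$ is Gaussian. We verify it in Proposition 5.1 for the usual drifts. Proposition 5.2 shows that the statement in [8] is false if no such condition is understood.

**Remark 3.5.** Several hypotheses of [8] are not needed here. These are the lower bound on $\delta$, the upper bound on $\|G\|$, the existence of a stable equilibrium, and the coercivity of $A$ and of $M$.

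## 4 Convergence analysis

We first identify the limits of time averages, then bound the correlation between the noise and the filtered data, and finally combine the two.

### 4.1 Ergodic properties

Both $X^\varepsilon$ and $X$ solve an equation of the form

$$
x_s=x_0+\int_0^sh(x_r)\,dr+w_s,\qquad 0\le s\le t,\tag{4.1}
$$

with a continuous input $w$. Since $h$ is locally Lipschitz, Grönwall's inequality shows that the solution map is defined near, and is continuous at, every pair $(x_0,w)$ for which the solution exists on $[0,t]$. Here paths carry the uniform norm.

**Lemma 4.1.** *Under Assumptions 3.1(i) and 3.2(i), each of the systems (2.1) and (2.2) has a unique invariant probability measure. From every initial condition, the time average of any continuous function which is integrable for this measure converges almost surely to its mean.*

*Proof.* We have

$$
\frac{d}{dt}\|X_t^\varepsilon\|^2\le2\mathfrak a-\mathfrak b\|X_t^\varepsilon\|^2+\frac{\|GY^\varepsilon_t\|^2}{\mathfrak b\varepsilon^2},
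$$

and the drift of $\|X_t\|^2$ is at most $2\mathfrak a+\|S\|^2-2\mathfrak b\|X_t\|^2$. Hence neither system explodes and, for fixed $\varepsilon$ and a fixed starting point, second moments are bounded in time. Both systems are Feller by the continuity of (4.1), so the Krylov–Bogoliubov theorem gives each an invariant probability measure $\pi$.

We claim that all transition probabilities $P_t(\zeta,\cdot)$, $t>0$, are equivalent to Lebesgue measure. In (2.1), replace $Y^\varepsilon$ by $V=\varepsilon^{-1}Y^\varepsilon+G^+h(X^\varepsilon)$, where $GG^+=I$. This is a diffeomorphism of the state space, after which

$$
dX^\varepsilon_t=GV_t\,dt,\qquad dV_t=c(X_t^\varepsilon,V_t)\,dt+\varepsilon^{-2}\sigma\,dW_t
$$

for a locally Lipschitz function $c$. As $\sigma$ and $S$ are surjective, Girsanov's theorem allows us to delete $c$ here, and $h$ in (2.2), without changing the null sets of paths on $[0,t]$. Indeed, it applies up to the exit time from any ball, and every continuous path stays in some ball.

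The remaining systems are linear, hence Gaussian. At time $t$, the variables $p\cdot V_t+q\cdot X^\varepsilon_t+r\cdot Z^\varepsilon_t$ and $q\cdot X_t+r\cdot Z_t$ equal a constant plus $\int_0^t\kappa(t-s)\cdot dW_s$, where respectively

$$
\kappa(s)=\varepsilon^{-2}\sigma^\top\big(p+sG^\top q+(s-\delta+\delta e^{-s/\delta})G^\top r\big),\qquad
\kappa(s)=S^\top\big(q+(1-e^{-s/\delta})r\big).
$$

The functions $1,s,e^{-s/\delta}$ are linearly independent and $\sigma^\top,G^\top,S^\top$ are injective. Thus $\kappa\equiv0$ only if the coefficients $p,q,r$ vanish. The Gaussian laws are therefore nondegenerate, and the claim follows.

In particular, $\pi$ is equivalent to Lebesgue measure. If $\pi(\Gamma)>0$, then $P_t1_\Gamma>0$ everywhere, so that $P_t1_\Gamma=1_\Gamma$ $\pi$-a.e. forces $\pi(\Gamma)=1$. This is the standard criterion for the stationary process to be ergodic [3, Theorem 3.2.4]. Birkhoff's theorem now gives the convergence of time averages from almost every starting point, and the Markov property at time $1$ extends it to every starting point. These limits determine $\pi$, which is therefore unique. ∎

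**Lemma 4.2.** *Under Assumptions 3.1(i) and 3.2, the matrices $M^\varepsilon=\mathbb E^{\mu^\varepsilon}[f(X^\varepsilon)\otimes f(Z^\varepsilon)]$ converge to $M$ as $\varepsilon\to0$.*

*Proof.* The $(x,z)$-marginals of $\mu^\varepsilon$ are tight, because $\Phi\ge\|x\|+\|z\|$. By uniform integrability, it suffices to show that every weak limit $\nu$ of these marginals along a sequence $\varepsilon\to0$ equals $\mu$.

Start (2.1) from $\mu^\varepsilon$. Its first two equations give

$$
d(X_t^\varepsilon+\varepsilon BY_t^\varepsilon)=h(X_t^\varepsilon)\,dt+S\,dW_t,\tag{4.2}
$$

so $X^\varepsilon$ solves (4.1) with input $w^\varepsilon=SW-\varepsilon B(Y^\varepsilon-Y_0^\varepsilon)$. The law of the stationary process $s\mapsto Y^\varepsilon_{\varepsilon^2s}$ does not depend on $\varepsilon$. Covering $[0,t]$ by intervals of length $\varepsilon^2$, we get

$$
\mathbb E\sup_{s\le t}\|\varepsilon Y_s^\varepsilon\|^4\le C\varepsilon^4(1+t\varepsilon^{-2})\to0.
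$$

Hence $(X_0^\varepsilon,Z_0^\varepsilon,w^\varepsilon)$ converges in law to $(X_0,Z_0,SW)$, where $(X_0,Z_0)\sim\nu$ is independent of $W$. By the continuous mapping theorem, $(X_t^\varepsilon,Z_t^\varepsilon)$ converges in law to the solution at time $t$ of (2.2) started from $\nu$. By stationarity, its law also converges to $\nu$. Thus $\nu$ is invariant for (2.2), and $\nu=\mu$. ∎

### 4.2 Correlation between the noise and the filtered data

The next lemma is the reason why filtering removes the bias.

**Lemma 4.3.** *Under Assumptions 3.1(i) and 3.2, the matrix $Q^\varepsilon=\mathbb E^{\mu^\varepsilon}[Y^\varepsilon\otimes f(Z^\varepsilon)]$ satisfies $\|Q^\varepsilon\|\le C\varepsilon^2$, with $C$ independent of $\varepsilon\le\varepsilon_0$.*

*Proof.* Start (2.1) from $\mu^\varepsilon$, let $(\mathcal F_s)$ be its filtration, and set $\tau=\varepsilon^2$. Stationarity and the identity $\mathbb E[Y_\tau^\varepsilon\mid\mathcal F_0]=e^{-A}Y_0^\varepsilon$ give

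$$
\mathbb E[Y_\tau^\varepsilon\otimes f(Z_\tau^\varepsilon)]=Q^\varepsilon,\qquad \mathbb E[Y_\tau^\varepsilon\otimes f(Z_0^\varepsilon)]=e^{-A}Q^\varepsilon.
$$

Subtracting, and using the equation for $Z^\varepsilon$, we obtain

$$
(I-e^{-A})Q^\varepsilon=\frac1\delta\int_0^{\varepsilon^2}\mathbb E\big[Y_\tau^\varepsilon\otimes\nabla f(Z_s^\varepsilon)(X_s^\varepsilon-Z_s^\varepsilon)\big]\,ds.
$$

Since $\mathbb E[\|Y_\tau^\varepsilon\|\mid\mathcal F_s]\le C(1+\|Y_s^\varepsilon\|)$, the integrand has norm at most $C\,\mathbb E^{\mu^\varepsilon}[\Phi]$, which is bounded uniformly in $\varepsilon$. Finally, $I-e^{-A}$ is invertible because the eigenvalues of $e^{-A}$ have modulus less than one. ∎

### 4.3 Proof of the main result

*Proof of Theorem 3.3.* By Lemma 4.2, for small $\varepsilon$ the matrix $M^\varepsilon$ is invertible and its inverse is bounded uniformly in $\varepsilon$. By Lemma 4.1, the estimator is then almost surely defined for all large $T$, and the first equation in (2.1) gives

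$$
\begin{aligned}
\widehat\theta^\delta_{\exp}(X^\varepsilon,T)&=\theta+\frac G\varepsilon\left(\frac1T\int_0^TY_t^\varepsilon\otimes f(Z_t^\varepsilon)\,dt\right)\left(\frac1T\int_0^Tf(X_t^\varepsilon)\otimes f(Z_t^\varepsilon)\,dt\right)^{-1}\\
&\longrightarrow\ \theta+\varepsilon^{-1}GQ^\varepsilon(M^\varepsilon)^{-1}=:\theta^\varepsilon,\qquad a.s.
\end{aligned}
$$

Lemma 4.3 yields $\|\theta^\varepsilon-\theta\|\le C\varepsilon$. ∎

## 5 The integrability condition

### 5.1 Sufficient conditions

The following criterion covers polynomial models in dimension one and, in any dimension, linear drifts and gradient drifts whose potential has Hessian bounded below.

**Proposition 5.1.** *Let Assumptions 3.1(i) and 3.2(i) hold, and let $\nabla f$ grow at most polynomially. Then Assumption 3.2(ii) holds provided that, for some $C,\beta>0$ and $q\ge2$,*

$$
h(x)\cdot(x+v)\le C(1+\|v\|^q)-\beta\|x\|^2\qquad\text{for all }x,v\in\mathbb R^d.\tag{5.1}
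$$

*Condition (5.1) is automatic if $d=1$, or if there is $L\ge0$ such that $(h(x)-h(x'))\cdot(x-x')\le L\|x-x'\|^2$ for all $x,x'$.*

*Proof.* Since $\Phi$ grows polynomially, it suffices to bound all moments of $\mu^\varepsilon$ uniformly in $\varepsilon\le1$. Start (2.1) at the origin and let $U=X^\varepsilon+\varepsilon BY^\varepsilon$. By (5.1),

$$
h(X^\varepsilon)\cdot U\le C(1+\|Y^\varepsilon\|^q)-\tfrac\beta2\|U\|^2.
$$

By (4.2), Itô's formula and Young's inequality, for every integer $k\ge1$ the drift of $\|U\|^{2k}$ is at most $-\frac\beta2\|U\|^{2k}+C_k(1+\|Y^\varepsilon\|^{qk})$. The moments of $Y_t^\varepsilon$ are bounded uniformly in $t$ and $\varepsilon$. Localizing $e^{\beta t/2}\|U_t\|^{2k}$ and using Fatou's lemma, we obtain the same for $U_t$. The bound passes to $X_t^\varepsilon$, then to $Z_t^\varepsilon$ by Jensen's inequality, and finally to $\mu^\varepsilon$ by Lemma 4.1 applied to truncated powers.

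Now let $d=1$. If $|x|>2|v|$, then $x+v=\lambda x$ with $\lambda\in[\frac12,\frac32]$, and (5.1) follows from Assumption 3.1(i). If $|x|\le2|v|$, it follows from the polynomial growth of $h$.

In the one-sided Lipschitz case, write $x+v=(1-\lambda)x+\lambda(x-x')$ with $x'=-v/\lambda$ and $0<\lambda<1$. Then

$$
h(x)\cdot(x+v)\le(1-\lambda)(\mathfrak a-\mathfrak b\|x\|^2)+\lambda(L+1)\|x-x'\|^2+\lambda\|h(x')\|^2,
$$

and a small fixed $\lambda$ gives (5.1). ∎

### 5.2 A counterexample

Colored noise can produce heavier tails than white noise, and a rapidly growing basis function can detect the difference.

**Proposition 5.2.** *There is a model satisfying all the printed hypotheses of [8, Theorem 3.12], with $f$ smooth and $G$ of rank $d$, which has the following property. For every $\varepsilon=1/j$, $j\ge1$, the matrix inverted in (3.1) is almost surely singular at arbitrarily large times.*

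*Proof.* Take $d=1$, $n=m=\ell=2$, zero initial conditions, and

$$
f(x)=\begin{pmatrix}x\\\varphi(x)\end{pmatrix},\quad\theta=(-1,0),\quad G=(1,0),\quad A=\begin{pmatrix}1&2\\-2&1\end{pmatrix},\quad\sigma=\sqrt{10}\,I,\quad\delta=14,
$$

with $\varphi$ smooth and even. Assumptions 3.1 and 3.6 of [8] hold with $\mathfrak b=\mathfrak c=1$, and the remaining hypothesis is the coercivity of $M$.

The processes do not depend on $\varphi$, and at stationarity they are centered Gaussian. The forcing $\varepsilon^{-1}GY^\varepsilon$ has covariance $5\varepsilon^{-2}e^{-|t|/\varepsilon^2}\cos(2t/\varepsilon^2)$, whose Fourier transform is at most $10$. Hence, with $\varepsilon=0$ standing for (2.2),

$$
\operatorname{Var}X^\varepsilon=\frac{5(1+\varepsilon^2)}{(1+\varepsilon^2)^2+4},\qquad0<\operatorname{Cov}(X^\varepsilon,Z^\varepsilon)=\operatorname{Var}Z^\varepsilon\le\frac5{1+\delta}=\frac13.
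$$

The first variance equals $1$ for $\varepsilon=0$ and exceeds $1$ for $0<\varepsilon\le1$. Let $\psi_R(x)=e^{R^2/2}\chi(|x|-R)$, where $\chi\ge0$ is smooth, nonzero and supported in $[1,2]$. As $R\to\infty$, the Gaussian densities give

$$
\begin{aligned}
\mathbb E^\mu[(1+|Z|)\psi_R(X)]&\to0,\\
e^{R^2/2}\,\mathbb E^{\mu^\varepsilon}[(1+|X^\varepsilon|)\psi_R(Z^\varepsilon)]&\to0&&(0\le\varepsilon\le1),\\
\mathbb E^{\mu^\varepsilon}[\psi_R(X^\varepsilon)]&\to\infty&&(0<\varepsilon\le1).
\end{aligned}
$$

Suppose that $\varphi=1$ outside a compact set. Then $\mathbb E^{\mu^\varepsilon}[\varphi(Z^\varepsilon)\mid X^\varepsilon=x]\to1$ as $|x|\to\infty$, and by symmetry

$$
M^\varepsilon=\operatorname{diag}\big(\operatorname{Var}Z^\varepsilon,\ \mathbb E^{\mu^\varepsilon}[\varphi(X^\varepsilon)\varphi(Z^\varepsilon)]\big).
$$

Consequently, replacing $\varphi$ by $\varphi\pm\psi_R$ changes $f(x)\otimes f(z)$ by $o(1)$ in $L^1(\mu)$, while it sends $\det M^\varepsilon$ to $\pm\infty$ for each $0<\varepsilon\le1$.

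Set $\varphi_0=1$ and $R_0=T_0=0$, and define $\varphi_k=\varphi_{k-1}+(-1)^k\psi_{R_k}$ inductively. Choose $R_k>R_{k-1}+2$ so large that the change in $L^1(\mu)$ is at most $2^{-k-1}$ and, for each $\varepsilon\in\{1,\frac12,\dots,\frac1k\}$:

- the matrix $M^\varepsilon$ built with $\varphi_k$ satisfies $(-1)^k\det M^\varepsilon>0$;
- with probability at least $1-2^{-k}$, both $X^\varepsilon$ and $Z^\varepsilon$ stay in $[-R_k,R_k]$ up to time $T_{k-1}$.

Then use Lemma 4.1 to choose $T_k\ge k$ such that, for each of these $\varepsilon$, the determinant of $\int_0^{T_k}f(X_t^\varepsilon)\otimes f(Z_t^\varepsilon)\,dt$, built with $\varphi_k$, has sign $(-1)^k$ with probability at least $1-2^{-k}$.

The limit $\varphi=\lim_k\varphi_k$ is smooth and agrees with $\varphi_k$ on $[-R_{k+1},R_{k+1}]$. Its matrix $M$ is finite and diagonal, with entries $\operatorname{Var}Z$ and a number at least $\frac12$, so it is coercive. By the Borel–Cantelli lemma, for $\varepsilon=1/j$ the determinant built with $\varphi$ almost surely has sign $(-1)^k$ at time $T_k$ for all large $k$. Being continuous in time, it has arbitrarily large zeros. ∎

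## 6 Infinite time limit of SGDCT

The second estimator in [8] solves

$$
d\widetilde\theta_t=\xi_t\big(dX_t^\varepsilon-\widetilde\theta_tf(X_t^\varepsilon)\,dt\big)\otimes f(Z_t^\varepsilon),\qquad\xi_t=\frac a{b+t},\quad a,b>0.
$$

Its limit as $t\to\infty$ is computed there in $L^2$, by means of Poisson equations and moment bounds, under the additional assumption that the state space is compact. We use instead a deterministic recursion. The underlying principle, that convergence of the averaged coefficients suffices for linear stochastic approximation, is known in discrete time [6, 12].

**Lemma 6.1.** *Let $H_t$ and $J_t$ be continuous matrix-valued functions. Suppose that the time averages of $H$, $J$ and $\|H\|+\|J\|$ converge to $\bar H$, $0$ and a finite number, respectively, and that $v^\top\bar Hv\ge K\|v\|^2$ for all $v$, with $K>0$. Let $\dot\Delta_t=\xi_t(J_t-\Delta_tH_t)$. Then:*

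*(i) $\Delta_t\to0$ as $t\to\infty$.*

*(ii) Suppose in addition that $\Delta_0$ is deterministic, and that $H_t,J_t$ are continuous functions of a Feller process $\Xi_t$ on a compact metric space which has a unique invariant measure, with means $\bar H$ and $0$. Then $\Delta_t\to0$ in $L^2$.*

*Proof.* (i) Fix a small $\eta>0$ and divide $[0,\infty)$ into intervals $I_k=[t_k,t_{k+1}]$ with $\int_{I_k}\xi=\eta$. Set

$$
u_k=\|\Delta_{t_k}\|,\qquad e_k=\Big\|\int_{I_k}\xi(H-\bar H)\Big\|+\Big\|\int_{I_k}\xi J\Big\|,\qquad w_k=\int_{I_k}\xi(\|H\|+\|J\|).
$$

Integration by parts shows that $\int_{I_k}\xi g\to0$ whenever $\int_0^tg=o(t)$. Hence $e_k\to0$, and $w_k\le C\eta$ for large $k$, with $C$ independent of $\eta$. Grönwall's inequality gives

$$
\|\Delta_t-\Delta_{t_k}\|\le(e^{w_k}-1)(1+u_k),\qquad t\in I_k.\tag{6.1}
$$

Moreover,

$$
\Delta_{t_{k+1}}=\Delta_{t_k}(I-\eta\bar H)+\int_{I_k}\xi J-\Delta_{t_k}\int_{I_k}\xi(H-\bar H)-\int_{I_k}\xi(\Delta-\Delta_{t_k})H.
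$$

For small $\eta$, the first term has norm at most $(1-\eta K/2)u_k$. Therefore

$$
u_{k+1}\le(1-\eta K/2)u_k+r_k(1+u_k),\qquad r_k=e_k+w_k(e^{w_k}-1).\tag{6.2}
$$

Since $r_k\le C\eta^2$ for large $k$, we get $\limsup_ku_k\le C\eta$. By (6.1), also $\limsup_t\|\Delta_t\|\le C\eta$, and $\eta$ is arbitrary.

(ii) Let $g$ be continuous with mean zero. Then $T^{-1}\int_0^TP_sg\,ds\to0$ uniformly, since otherwise the Krylov–Bogoliubov argument would produce an invariant measure under which $g$ has nonzero mean. Thus, uniformly in the starting point $\zeta$,

$$
\mathbb E_\zeta\Big(\int_0^Tg(\Xi_s)\,ds\Big)^2=2\int_0^T\mathbb E_\zeta\Big[g(\Xi_s)\int_0^{T-s}P_rg(\Xi_s)\,dr\Big]ds=o(T^2).
$$

Integrating by parts from $t_k$ and using the Markov property, we find that $\mathbb E[e_k^2\mid\mathcal F_{t_k}]$ is bounded by a deterministic sequence tending to zero. Now $w_k\le C\eta$ holds surely, so $\mathbb E[r_k^2\mid\mathcal F_{t_k}]^{1/2}\le C\eta^2$ for large $k$. We take $L^2$ norms in (6.2) and (6.1) and conclude as before. ∎

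**Corollary 6.2.** *Let Assumptions 3.1 and 3.2 hold, and let $M$ be coercive. Then, for all $a,b>0$,*

$$
\lim_{\varepsilon\to0}\lim_{t\to\infty}\widetilde\theta_t=\theta,\qquad a.s.
$$

*Proof.* The difference $\Delta_t=\widetilde\theta_t-\theta^\varepsilon$ solves the equation in Lemma 6.1 with

$$
H_t=f(X_t^\varepsilon)\otimes f(Z_t^\varepsilon),\qquad J_t=\varepsilon^{-1}GY_t^\varepsilon\otimes f(Z_t^\varepsilon)-(\theta^\varepsilon-\theta)H_t.
$$

The mean of $J$ under $\mu^\varepsilon$ is zero by the definition of $\theta^\varepsilon$, and $\bar H=M^\varepsilon$ is coercive for small $\varepsilon$ by Lemma 4.2. Lemmas 4.1 and 6.1(i) give $\widetilde\theta_t\to\theta^\varepsilon$ almost surely, and $\theta^\varepsilon\to\theta$ by Theorem 3.3. ∎

**Remark 6.3.** Corollary 6.2 holds on the whole space. Under the compactness assumption of [8, Section 4.2], Lemma 6.1(ii), applied to the same $H$ and $J$, gives the infinite time limit in $L^2$ obtained there. We make no claim about $L^2$ convergence on $\mathbb R^d$.

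## 7 Conclusion

We proved that the MLE with filtered data is asymptotically unbiased under additive colored noise by comparing the stationary process at two times $\varepsilon^2$ apart. The argument bounds the bias by $C\varepsilon$, puts no restriction on the filtering width, and extends to the SGDCT estimator through a deterministic lemma. We have not treated the multiplicative noise example of [8, Section 5]. Nor do we claim that the rate is optimal: in the scalar linear example of [8, Section 6.3] the bias is of order $\varepsilon^2$.
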